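# Sharp Size Bounds for Cost-Independent LPs of Finite Horizon (Constrained) Risk MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear program (LP) of a linear Markov decision process (MDP), neither the feasible set nor the point representing a policy depends on the running costs. Kumar, Kavitha and Hemachandra gave up this property to obtain a small LP for finite horizon risk sensitive MDPs. We determine the price of keeping it. Let the costs lie in $[0,1]$, fix a risk parameter $\gamma>0$, and require the objective to reproduce the expected exponential cost of each policy, and the optimal value, within a fixed factor greater than one. With $n$ state-action pairs and horizon $T$, both large, the worst-case size is $n^{(\theta+o(1))T}$. Here $\theta=1-e^{-\gamma}$ for the number of inequalities of an LP, $\theta=\tanh(\gamma/2)$ for the number of variables of an arbitrary convex program, and $\theta=\tanh(\gamma/4)$ for the order of a semidefinite program. If the LP must also handle one expected-cost constraint, then $\theta=1$ for every $\gamma>0$, so that almost nothing can be saved over listing all histories. The last two lower bounds take $n$ large in terms of $T$. For unconstrained LPs we also obtain the exact asymptotic trade-off between size and accuracy.**

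## I. Introduction

A Markov decision process (MDP) has two ingredients: a controlled system, and running costs by which its trajectories are judged. For linear (risk neutral) MDPs, the LP approach keeps the two apart [3]. The system determines a polytope, each policy is a point of it, and each running cost is a linear objective. Because of this, one polytope serves all costs and all constraints. Online learning with changing costs [6] and the successor representation [7] rely on the same separation.

Risk sensitive MDPs, introduced by Howard and Matheson [2], minimize $E[e^{\gamma\sum_t r_t}]$. Kumar, Kavitha and Hemachandra [1] found an exact LP for the finite horizon problem, with one variable for each slot, state and action. They explain in [1, Section II-D] that the multiplicative form of the cost is an obstacle to placing the running costs in the objective. The factors $e^{\gamma r_t}$ enter instead the flow constraints and the map from policies to feasible points. For constrained problems, they also add a cost-dependent component to the state. Further work on constrained risk MDPs includes [4] and [5].

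We ask whether these LPs can be improved so that the separation is restored. An exact separation needs about $n^T$ variables, by a simple rank computation. The real question concerns approximation. We answer it with matching upper and lower bounds of the form $n^{(\theta+o(1))T}$:

| Formulation | Size counts | $\theta$ |
|---|---|---|
| LP | inequalities | $1-e^{-\gamma}$ |
| Any convex program | variables | $\tanh(\gamma/2)$ |
| Semidefinite program (SDP) | matrix order | $\tanh(\gamma/4)$ |
| LP that handles one constraint | inequalities | $1$ |

Our notion of a formulation adapts that of Braun, Pokutta and Zink [10], which goes back to Yannakakis [8]. Deriving size bounds from degree bounds is an established method. It was developed by Sherstov [14] for rank, in [11], [12] for LPs, and by Lee, Raghavendra and Steurer [13] for SDPs. See [20] for recent exponential bounds on combinatorial problems. The theorems stated in [11]–[13] lose a constant factor in the exponent, so we prove the versions we need, following the ideas of [11] and [13]. Our first lower bound uses the high moment method for upper tails of [15].

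The degree needed to approximate an exponential on a real interval is studied in [16]. We need relative approximation on the integers, and use the generating functions of the discrete Laguerre polynomials [17]. To our knowledge, none of the four exponents was known.

Section II describes the framework and the main results. Sections III, IV and V prove Theorems 1, 2 and 3. The lemmas are proved in the Appendix.

**Notation:** Random states and actions are $X_t,A_t$. A sequence of actions is $\mathbf a=(a_0,\dots,a_{T-1})$. For $z\in\{0,1\}^T$, $|z|$ is the number of ones. For a function $g$ on $\{0,1\}^T$, $\bar g(k)$ is its average over $|z|=k$. If $g$ is a polynomial of degree less than $d$, then $\bar g$ agrees with a polynomial in $k$ of degree less than $d$. We write
$$q=1-e^{-\gamma},\qquad \mathrm{KL}(\theta\|q)=\theta\ln\frac{\theta}{q}+(1-\theta)\ln\frac{1-\theta}{1-q}.$$

## II. Risk MDP Framework and Main Results

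A *system* consists of finite state and action sets $\mathcal X,\mathcal A$, an initial distribution $\alpha$, transition probabilities $p(x'|x,a)$ and a horizon $T$. Throughout, $|\mathcal X||\mathcal A|\le n$ and $\gamma>0$ is fixed. A *cost* is a sequence $r$ of functions $r_t:\mathcal X\times\mathcal A\to[0,1]$, $0\le t<T$. A terminal cost can be treated as one more slot. For a policy $\Pi$, possibly randomized and history dependent, let
$$J(\Pi,r)=E^{\Pi}\Big[e^{\gamma\sum_{t<T}r_t(X_t,A_t)}\Big],\qquad J^*(r)=\min_\Pi J(\Pi,r).$$

### A. Dynamic Programming

Write $Pu(x,a)=\sum_{x'}p(x'|x,a)u(x')$. It is known [1], [2] that $J^*(r)=\sum_x\alpha(x)u_0(x)$, where
$$u_T=1,\qquad u_t(x)=\min_a e^{\gamma r_t(x,a)}Pu_{t+1}(x,a).\tag{1}$$

### B. Cost-Independent Formulations

A *cost-independent formulation with factor $K\ge1$* consists of a convex set $Q$, a point $y_\Pi\in Q$ for each deterministic Markov policy $\Pi$, and an affine function $\ell_r$ for each cost $r$, such that
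$$J(\Pi,r)/K\le \ell_r(y_\Pi)\le J(\Pi,r),\tag{2}$$
$$\ell_r(y)\ge J^*(r)/K\quad\text{for all }y\in Q.\tag{3}$$
The set $Q$ and the points $y_\Pi$ may depend on the system, $\gamma$ and $K$, but not on $r$. The coefficients of $\ell_r$ may depend on $r$ in any way.

The size is measured in one of three ways.

- The *dimension* is the number of variables.
- For an *LP*, $Q$ is a polyhedron, and we count its inequalities.
- For an *SDP*, $Q$ is given by a linear matrix inequality, and we count its order.

In the last two cases, variables and linear equations are not counted.

An LP formulation *handles a constraint* if, for every sequence of functions $f_t:\mathcal X\times\mathcal A\to[0,1]$, there is an affine function $c_f$ with $c_f(y_\Pi)=E^\Pi\sum_tf_t(X_t,A_t)$ such that
$$\ell_r(y)\ge J^*(r,f,B)/K\quad\text{for all }y\in Q\text{ with }c_f(y)\le B.\tag{4}$$
Here $J^*(r,f,B)$ is the minimum of $J(\Pi,r)$ subject to $E^\Pi\sum_tf_t\le B$. Condition (4) is required whenever this problem is feasible.

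Our lower bounds already hold for the system $\mathcal S_n$ with one state and $n$ actions.

### C. Main Results

**1) LPs for risk MDP:** A *record* $h$ is a set of triples $(t,x,a)$ with distinct slots $t<T$. It describes a part of a trajectory. The number of records with at most $d$ triples is at most
$$N_d=\sum_{j\le d}\binom Tj n^j\le 2^Tn^d.$$
Take variables $y(t,x,a,h)\ge0$, where $0\le t\le T$ and $h$ has at most $d$ triples, all from slots before $t$. The action in slot $T$ is a dummy. Let $w_r(h)=\prod_{(t,x,a)\in h}(e^{\gamma r_t(x,a)}-1)$.

**Record Linear Program:**
$$\min\ \sum_{x,a,h}w_r(h)\,y(T,x,a,h)\tag{5}$$
subject to $\sum_ay(0,x,a,\emptyset)=\alpha(x)$ and, for $0\le t<T$,
$$\sum_{a'}y(t+1,x',a',h)=\begin{cases}\sum_{x,a}p(x'|x,a)\,y(t,x,a,h)&\text{if $h$ omits slot }t,\\ p(x'|x,a)\,y(t,x,a,h\setminus\{(t,x,a)\})&\text{if }(t,x,a)\in h.\end{cases}$$

**Theorem 1:** (a) For every system, (5) is a cost-independent LP with at most $(T+1)nN_d$ inequalities and factor $1/P(\mathrm{Bin}(T,q)\le d)$.

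(b) Suppose a cost-independent LP for $\mathcal S_n$ has $m$ inequalities and factor $K$. Then, for every $\nu\in(0,1)$ and every integer $L\ge2$,
$$m+1\ge K^{-L}\big[\Gamma\,(1-q+q\nu)^{L-1}\big]^{-T},\qquad \Gamma=1+\frac{(L-1)(\nu^{-L}-1)}{n}.\tag{6}$$

(c) Let $K(n,T,\theta)$ be the infimum of the factors attainable, for all systems, by cost-independent LPs with at most $n^{\theta T}$ inequalities. As $n$ and $T$ tend to infinity in any manner,
$$\frac1T\ln K(n,T,\theta)\to \mathrm{KL}(\theta\|q)\ \text{ if }0<\theta<q,\qquad K(n,T,\theta)\to1\ \text{ if }\theta>q.\quad\blacksquare$$

**2) Other convex programs:**

**Theorem 2:** Let $\tau=\tanh(\gamma/2)$ if size means dimension, and $\tau=\tanh(\gamma/4)$ if it means the order of an SDP.

(a) Fix $\theta>\tau$ and $K>1$. For all large $n$ and $T$, every system has a cost-independent formulation with factor $K$ and size at most $n^{\theta T}$.

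(b) Fix $0<\theta<\tau$. There is $\delta>0$ such that, for all large $T$ and all $n\ge n_0$, every cost-independent formulation for $\mathcal S_n$ with factor $e^{\delta T}$ has size greater than $n^{\theta T}$. For dimension, $n_0$ depends only on $\gamma$ and $\theta$. For SDPs it also depends on $T$. ■

**3) LPs for constrained risk MDP:**

**Theorem 3:** (a) Every system has a cost-independent LP with factor $1$ and at most $Tn^T$ inequalities that handles a constraint.

(b) For every $\gamma>0$ and $K\ge1$ there is a constant $C_0$ with the following property. If $T$ is large, and $n$ is large in terms of $T,\gamma,K$, then every cost-independent LP for $\mathcal S_n$ with factor $K$ that handles a constraint has at least $n^{T-C_0\sqrt T}$ inequalities. ■

### D. Comparison with Cost-Dependent LPs

The dual LP of [1] is exact and has at most $Tn$ variables. Our lower bounds use only costs in $\{0,1\}$. For such costs the extra state component of [1] takes at most $T+1$ values, so the constrained LP of [1] also has polynomial size. The exponential sizes above are therefore due entirely to cost independence.

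The costs in $\{0,1\}$ also settle the exact case. For $\mathcal S_n$, the matrix of values $J(\Pi,r)$ is the $T$-th Kronecker power of a matrix of rank $n$. Hence factor $1$ needs dimension at least $n^T-1$.

Passing to $\tilde J=\gamma^{-1}\ln J$ in (2) and (3) does not remove the lower bounds of Theorems 1 and 2. Start in $\mathcal S_n$ with probability $e^{-\gamma T}$, and otherwise in an absorbing state of zero cost. Then $\gamma\tilde J=\ln(1+v)$ with $v=e^{-\gamma T}(J-1)\in[0,1]$, where $J$ refers to $\mathcal S_n$. Since $v/2\le\ln(1+v)\le v$, the function $1+\gamma e^{\gamma T}\ell_r$ satisfies (2) for $\mathcal S_n$ with factor $2K$. It is also nonnegative on $Q$, which is the only consequence of (3) that our proofs use.

## III. Proof of Theorem 1

### Approach

Step 1 analyzes the record LP. Step 2 turns a formulation into a matrix factorization, and is used again in later sections. Step 3 shows that each term of the factorization contributes little on trajectories of maximal cost. Step 4 compares the two bounds.

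### Step 1: The record LP

Let $\beta(i,j)=P(\mathrm{Bin}(i,q)\le j)$, which is zero for $j<0$. Define $y_\Pi(t,x,a,h)$ as the probability that $X_t=x$, $A_t=a$ and the trajectory agrees with $h$. This point is feasible. Writing $r_t$ for $r_t(X_t,A_t)$, its objective value is
$$E^\Pi\sum_{|S|\le d}\ \prod_{t\in S}(e^{\gamma r_t}-1).$$
For a fixed trajectory, the sum equals $e^{\gamma\sum_tr_t}$ times the probability of at most $d$ successes in independent trials with success probabilities $1-e^{-\gamma r_t}\le q$. This probability lies in $[\beta(T,d),1]$, which proves (2).

For (3), take any feasible $y$ and set
$$\Phi_t=\sum_{x,a,h}y(t,x,a,h)\,w_r(h)\,u_t(x)\,\beta(T-t,d-|h|).$$
Then $\Phi_0=\beta(T,d)J^*(r)$, and $\Phi_T$ is the objective. With $i=T-t-1$ and $j=d-|h|$, the constraints give
$$\Phi_{t+1}=\sum_{x,a,h}y(t,x,a,h)\,w_r(h)\,Pu_{t+1}(x,a)\Big[\beta(i,j)+(e^{\gamma r_t(x,a)}-1)\beta(i,j-1)\Big].$$
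Since $1-e^{-\gamma r_t(x,a)}\le q$ and $\beta(i,j-1)\le\beta(i,j)$, the bracket is at least
$$e^{\gamma r_t(x,a)}\big[(1-q)\beta(i,j)+q\beta(i,j-1)\big]=e^{\gamma r_t(x,a)}\beta(i+1,j).$$
By (1), $\Phi_{t+1}\ge\Phi_t$. This proves part (a).

### Step 2: Formulations and factorizations

We use the standard factorization theorems [8]–[10]. Let $G$ be a matrix whose entries are the values of affine functions (rows) at points of $Q$ (columns).

- **(F1)** If $Q\subseteq\mathbb R^m$, then $G$ has rank at most $m+1$.
- **(F2)** If the functions are nonnegative on $Q$, and $Q$ is a polyhedron with $m$ inequalities, then $G$ is a sum of $m+1$ nonnegative matrices of rank at most one.
- **(F3)** If the functions are nonnegative on $Q$, and $Q$ is given by linear equations and a linear matrix inequality of order $m$, then $G_{ij}=\operatorname{tr}(U_iV_j)$ for positive semidefinite matrices $U_i,V_j$ of order $m+1$.

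The deterministic Markov policies of $\mathcal S_n$ are the sequences $\mathbf a\in\{1,\dots,n\}^T$. For $r\in\{0,1\}^{T\times n}$, let $z(r,\mathbf a)=(r_t(a_t))_{t<T}$. Then $J(\mathbf a,r)=e^{\gamma|z(r,\mathbf a)|}$.

### Step 3: Trajectories of maximal cost

Let the entries of $r$ be independent, each equal to $1$ with probability $\nu$. Let $\mathbf a$ be uniform and independent of $r$. Let $I$ be the indicator of $|z(r,\mathbf a)|=T$.

**Lemma 1:** For any functions $U(r)$ and $V(\mathbf a)$ with values in $[0,1]$,
$$E[UVI]\le\nu^T\,\Gamma^{T/L}\,(E[UV])^{1-1/L}.\quad\blacksquare$$

By (F2),
$$G(r,\mathbf a):=e^{-\gamma T}\ell_r(y_{\mathbf a})=\sum_{i=1}^{m+1}U_i(r)V_i(\mathbf a),\qquad U_i,V_i\ge0.$$
As $G\le1$, we have $(\max U_i)(\max V_i)\le1$. We can therefore rescale so that both factors lie in $[0,1]$. By (2), $E[GI]\ge\nu^T/K$ and $EG\le(1-q+q\nu)^T$. Lemma 1 and the concavity of $s\mapsto s^{1-1/L}$ now give
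$$\frac1K\le\Gamma^{T/L}\sum_i(E[U_iV_i])^{1-1/L}\le\Gamma^{T/L}(m+1)^{1/L}(1-q+q\nu)^{T(1-1/L)}.$$
This is (6).

### Step 4: The trade-off

Let $0<\theta<q$ and $m\le n^{\theta T}$. Choose $\nu=\frac{\theta(1-q)}{q(1-\theta)}<1$, and let $L$ be the largest integer with $L\nu^{-L}\le n$. Then $\Gamma\le2$ and $L\sim\ln n/\ln(1/\nu)$. By (6), as $n\to\infty$ and uniformly in $T$,
$$\frac1T\ln K\ge\theta\ln\nu-\ln(1-q+q\nu)-o(1)=\mathrm{KL}(\theta\|q)-o(1).$$

Conversely, let $0<\theta'<\theta$ and $d=\lfloor\theta'T\rfloor$. For large $n$ and $T$, the LP (5) has at most $n^{\theta T}$ inequalities. If $\theta'<q$, Stirling's formula gives $\beta(T,d)=e^{-T\,\mathrm{KL}(\theta'\|q)+o(T)}$. If $\theta'>q$, then $\beta(T,d)\to1$. Letting $\theta'$ approach $\theta$ proves part (c). ■

## IV. Proof of Theorem 2

Set $\lambda=\gamma$ for dimension and $\lambda=\gamma/2$ for SDPs. In both cases $\tau=\tanh(\lambda/2)$.

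### Step 1: Approximating an exponential on the integers

The next two lemmas show that the critical degree is $\tau T$.

**Lemma 2:** For $0<\epsilon\le1/2$ there is a polynomial $R$ of degree at most $(\tau+6\epsilon)T+1$ with
$$|R(k)e^{-\lambda k}-1|\le\eta:=(2/\epsilon)e^{-\epsilon^2T}\quad\text{for }k=0,\dots,T.\quad\blacksquare$$

**Lemma 3:** For $0<\theta'<\tau$ there is $c>0$ such that, for all large $T$, every real polynomial $R$ of degree less than $\lceil\theta'T\rceil$ satisfies
$$R(T)^2e^{-2\lambda T}\le e^{-cT}\sum_{k=0}^{T-1}R(k)^2e^{-2\lambda k}.\quad\blacksquare$$

Lemma 3 is a restricted range inequality, of the kind studied in [18].

### Step 2: Upper bounds

Fix $\epsilon\le1/2$ with $\tau+6\epsilon<\theta$. Take $R$ from Lemma 2 and let $d=\deg R$. Let $\hat R$ be the multilinear polynomial equal to $R(|z|)$ on $\{0,1\}^T$. Its degree is at most $d$.

For a trajectory $\omega$ with running costs $r_t$, put $\xi_t=(e^{\lambda r_t}-1)/(e^\lambda-1)\in[0,1]$. If the $z_t$ are independent bits with means $\xi_t$, then
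$$\hat R(\xi)=E\,R(|z|),\qquad e^{\lambda\sum_tr_t}=E\,e^{\lambda|z|}.$$
Let $\chi(\omega)$ be the vector of indicators that $\omega$ agrees with $h$, over all records with $|h|\le d$. Each monomial of $\hat R(\xi)$ is linear in $\chi(\omega)$. Hence there is a vector $v_r$ such that, for all $\omega$,
$$(1-\eta)e^{\lambda\sum_tr_t}\le v_r^{\top}\chi(\omega)\le(1+\eta)e^{\lambda\sum_tr_t}.\tag{7}$$

*Dimension.* Take $y_\Pi=E^\Pi\chi$, let $Q$ be the convex hull of these points, and let $\ell_r(y)=v_r^\top y/(1+\eta)$. The dimension is at most $N_d$, and the factor is $(1+\eta)/(1-\eta)$.

*SDP.* By (1), $\Delta_t(x,a):=e^{\gamma r_t(x,a)}Pu_{t+1}(x,a)-u_t(x)\ge0$. Telescoping gives
$$J(\Pi,r)=J^*(r)+\sum_{t<T}E^\Pi\Big[e^{\gamma\sum_{s<t}r_s}\Delta_t(X_t,A_t)\Big].$$
Let $Q$ consist of positive semidefinite blocks $Y_{t,x,a}$. Represent $\Pi$ by $Y_{t,x,a}=E^\Pi[\chi\chi^\top;X_t=x,A_t=a]$. Let $v_{r,t}$ be the vector of (7) for the cost that equals $r$ before slot $t$ and zero from then on. Put
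$$\ell_r(Y)=J^*(r)+(1+\eta)^{-2}\sum_{t,x,a}\Delta_t(x,a)\,v_{r,t}^\top Y_{t,x,a}v_{r,t}.$$
Condition (3) is immediate. Squaring (7) gives (2) with factor $(1+\eta)^2/(1-\eta)^2$. The order is at most $TnN_d$. This objective uses the solution of (1), so the construction serves only to show that the lower bound is sharp.

Both factors tend to $1$ as $T\to\infty$, and both sizes are at most $n^{\theta T}$ for large $n$ and $T$. This proves part (a).

### Step 3: Lower bound on the dimension

From now on, $r\in\{0,1\}^{T\times n}$ and $\mathbf a$ are uniform and independent. The *profile* of a matrix $G(r,\mathbf a)$ is
$$g(z)=E[G(r,\mathbf a)\mid z(r,\mathbf a)=z].$$
Fix $\theta<\theta'<\tau$, set $d=\lceil\theta'T\rceil$, and take $c$ from Lemma 3. Fix $0<\delta<\min(\gamma,c/2)$. If $G(r,\mathbf a)=\ell_r(y_{\mathbf a})$ comes from a formulation with factor $e^{\delta T}$, then
$$e^{-\delta T}e^{\gamma k}\le\bar g(k)\le e^{\gamma k}.\tag{8}$$

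Suppose the dimension is $m$. For a set $S$ of slots, let $\psi_{S,\mathbf a}(r)=(-1)^{\sum_{t\in S}r_t(a_t)}$. The Fourier coefficient of $g$ at $S$ is
$$\hat g(S)=E_{\mathbf a}\langle G(\cdot,\mathbf a),\psi_{S,\mathbf a}\rangle.$$
As $\mathbf a$ varies, $\psi_{S,\mathbf a}$ is uniform over $n^{|S|}$ orthonormal functions of $r$. By (F1), the columns of $G$ span a space of dimension at most $m+1$. By Bessel's inequality, the squared norms of the projections of these functions on that space sum to at most $m+1$. Each column has norm at most $e^{\gamma T}$, so
$$|\hat g(S)|\le e^{\gamma T}\sqrt{(m+1)/n^{|S|}}.$$

Assume that $m+1\le n^d(2e^\gamma)^{-2T}$. Then deleting all Fourier terms with $|S|\ge d$ changes $g$ by at most $1$ at every point. Averaging the remainder over $|z|=k$ gives a polynomial $R$ of degree less than $d$. By (8), $|R(k)|\le2e^{\gamma k}$ and $R(T)\ge e^{(\gamma-\delta)T}-1$. Lemma 3 yields
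$$e^{-\delta T}-e^{-\gamma T}\le2\sqrt T\,e^{-cT/2},$$
which is false for large $T$. Thus $m+1>n^{\theta'T}(2e^\gamma)^{-2T}$. This gives $m>n^{\theta T}$ once $n$ exceeds a bound depending only on $\gamma$ and $\theta$.

### Step 4: Lower bound for SDPs

**Lemma 4:** Fix integers $1\le d\le T$, numbers $M,\eta>0$, and a linear functional $\Lambda$ on the functions $\{0,1\}^T\to\mathbb R$. There is $c_1>0$, independent of $n\ge2$, such that the following holds for every matrix $G(r,\mathbf a)$ with entries in $[0,M]$ whose profile satisfies $\Lambda(g)\le-\eta$.

(i) Suppose $\Lambda(\phi)\ge0$ for every $\phi\ge0$ that depends on fewer than $d$ coordinates. Then every factorization of $G$ as in (F2) has at least $c_1(n/\ln n)^d$ terms.

(ii) Suppose $\Lambda(\phi^2)\ge0$ for every polynomial $\phi$ of degree less than $d$. Then every factorization of $G$ as in (F3) has order at least $c_1(n/\ln n)^d$. ■

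Choose $\theta',d,c,\delta$ as in Step 3, now with $\lambda=\gamma/2$. Define
$$\Lambda(g)=e^{-cT}\sum_{k<T}e^{-\gamma k}\bar g(k)-e^{-\gamma T}\bar g(T).$$
For any $\phi$ we have $\overline{\phi^2}(k)\ge\bar\phi(k)^2$. Equality holds at $k=T$, because only one point has $|z|=T$. Lemma 3, applied to $\bar\phi$, therefore gives $\Lambda(\phi^2)\ge0$ whenever $\deg\phi<d$.

On the other hand, (8) gives $\Lambda(g)\le Te^{-cT}-e^{-\delta T}$, which is negative for large $T$ and independent of $n$. By (F3) and Lemma 4(ii), the order $m$ satisfies $m+1\ge c_1(n/\ln n)^d$. Since $d>\theta T$, we get $m>n^{\theta T}$ for large $n$. ■

## V. Proof of Theorem 3 - Constrained Risk MDP

For part (a), regard the whole history as the state and use the LP of the resulting linear MDP [3]. It has one nonnegative variable for each sequence $(x_0,a_0,\dots,x_t,a_t)$ with $t<T$. Its feasible points are exactly the history distributions of policies, and both criteria are linear in them.

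For part (b), we show that the constraint forces the LP to represent a function that decreases linearly almost to zero. Doing so needs nearly all the coordinates. Put
$$i_0=\Big\lceil\frac{\ln(2K)}{\gamma}\Big\rceil,\qquad C=2Ki_0,\qquad j=\lceil12C\rceil,\qquad k_0=\lceil2j\sqrt T\rceil,$$
and let $T$ be so large that $2k_0<T$.

### Step 1: The Lagrangian

Call $r\in\{0,1\}^{T\times n}$ *mixed* if every $r_t$ takes both values. For a mixed $r$, take $f=1-r$ and $B=T-k_0$. The constraint reads $E^\Pi\sum_tr_t\ge k_0$, and it is feasible. Jensen's inequality gives $J^*(r,f,B)\ge e^{\gamma k_0}$. By (4) and LP duality, there is $\mu_r\ge0$ with
$$e^{-\gamma k_0}\ell_r(y)+\mu_r\,(c_f(y)-B)-1/K\ge0\quad\text{on }Q.\tag{9}$$
If $|z(r,\mathbf a)|=k$, then $c_f(y_{\mathbf a})-B=k_0-k$. Choose $\mathbf a$ with $k=k_0-i_0$. The first term of (9) is then at most $1/(2K)$, so $\mu_r\ge1/C$.

Let $G(r,\mathbf a)$ be the left side of (9) at $y_{\mathbf a}$, divided by $\mu_r$. Set $G=0$ on rows that are not mixed. If the LP has $m$ inequalities, (F2) factors $G$ with $m+1$ terms. Further, $0\le G\le T+Ce^{\gamma T}$, and on mixed rows
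$$|G(r,\mathbf a)-(k_0-k)|\le C\quad\text{whenever }k=|z(r,\mathbf a)|\le k_0.\tag{10}$$

### Step 2: A separating functional

Define
$$\Lambda(g)=4\bar g(k_0)-\bar g(k_0-j)+\tfrac14\bar g(k_0-2j).$$

**Lemma 5:** $\Lambda(\phi)\ge0$ for every $\phi\ge0$ that depends on at most $T-2k_0$ coordinates. ■

Given $z(r,\mathbf a)$, the row fails to be mixed with probability at most $T2^{1-n}$. So by (10), as $n\to\infty$, the profile of $G$ satisfies
$$\Lambda(g)\le4C-(j-C)+\tfrac14(2j+C)+o(1)\le-\tfrac34C+o(1).$$
Lemma 4(i) gives $m+1\ge c_1(n/\ln n)^{T-2k_0}$ for large $n$. Part (b) follows with $C_0=4j+3$. ■

**Remark:** The only property of $J^*(r,f,B)$ used in part (b) is the bound from Jensen's inequality. Hence part (b) also holds if the constrained optimum is taken over Markov policies only.

## VI. Conclusions and Future Directions

The LPs of [1] let the running costs enter the feasible set and the representation of policies. We showed that removing this dependence costs exponential size, even when only an approximation is required. Without constraints, it is asymptotically optimal for an LP to record a fraction $1-e^{-\gamma}$ of the history. General convex programs and SDPs reduce the exponent to $\tanh(\gamma/2)$ and $\tanh(\gamma/4)$. With one expected-cost constraint, an LP needs almost the whole history.

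Several questions remain. We have not determined the exponents for a fixed number of state-action pairs, although (6), with $L=2$ and $\nu$ near $1$, is exponential in $T$ for fixed $K$ as soon as $nq>2$. Our lower bounds for SDPs and for constrained LPs need $n$ large in terms of $T$. We also leave open the risk seeking case, SDPs with constraints, and objectives that approximate $\tilde J$ up to an additive error.

## VII. Appendix

**Proof of Lemma 1:** We may assume $EV>0$. Let $F(r)=E_{\mathbf a}[VI]/EV$. Draw $\mathbf a^1,\dots,\mathbf a^L$ independently, with density $V/EV$ relative to the uniform distribution. Let $H_i$ be the number of slots $t$ in which $a^i_t\in\{a^1_t,\dots,a^{i-1}_t\}$. The $L$ sequences together use $\sum_i(T-H_i)$ distinct entries of $r$, so
$$E[F^L]=E\prod_{i=1}^L\nu^{T-H_i}.$$
Condition on $\mathbf a^1,\dots,\mathbf a^{i-1}$. If $\mathbf a^i$ were uniform, repetitions would occur independently across slots, each with probability at most $(L-1)/n$. The mean of $\nu^{-LH_i}$ would then be at most $\Gamma^T$. The actual density is at most $1/EV$, so Jensen's inequality gives
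$$E[\nu^{-H_i}\mid\mathbf a^1,\dots,\mathbf a^{i-1}]\le(\Gamma^T/EV)^{1/L}.$$
Multiplying over $i$, we obtain $\|F\|_L\le\nu^T(\Gamma^T/EV)^{1/L}$. By Hölder's inequality and $0\le U\le1$,
$$E[UVI]=EV\cdot E[UF]\le EV\,(EU)^{1-1/L}\|F\|_L\le\nu^T\Gamma^{T/L}(EU\cdot EV)^{1-1/L}.$$
Finally, $EU\cdot EV=E[UV]$ by independence. ■

**Common facts for Lemmas 2 and 3:** Let $\sigma=e^{-\lambda}$, so that $\tau=(1-\sigma)/(1+\sigma)$. Let $b(\zeta)=(\zeta-\sigma)/(1-\sigma\zeta)$. Then $b(1)=1$, $b'(1)=1/\tau$, and
$$1-|b(\zeta)|^2=\frac{(1-|\zeta|^2)(1-\sigma^2)}{|1-\sigma\zeta|^2},\qquad 1+b(\zeta)=\frac{(1-\sigma)(1+\zeta)}{1-\sigma\zeta}.\tag{11}$$
By partial fractions, the series $\sum_{k\ge0}R(k)\sigma^k\zeta^k$ with $\deg R<d$ are exactly the functions $N(\zeta)/(1-\sigma\zeta)^d$ with $\deg N<d$.

**Proof of Lemma 2:** Let $d_1=\lceil\tau T(1+3\epsilon)\rceil$, $d_2=\lceil\epsilon T(1+3\epsilon)\rceil$ and
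$$W=b^{d_1}\Big(\frac{1+b}{2}\Big)^{d_2}.$$
Since $W(1)=1$, the function $(1-W)/(1-\zeta)$ has the form $N/(1-\sigma\zeta)^{d_1+d_2}$ with $\deg N<d_1+d_2$. Its coefficients are therefore $R(k)\sigma^k$, where
$$\deg R\le d_1+d_2-1\le(\tau+6\epsilon)T+1.$$
The error $1-R(k)\sigma^k$ is the $k$-th coefficient of $W/(1-\zeta)$.

On the circle $|\zeta|^2=1-\epsilon$, put $s=(1-\sigma)^2/|1-\sigma\zeta|^2\in[0,1]$. By (11), $|b|^2=1-\epsilon s/\tau$ and $|(1+b)/2|^2\le s$. Hence
$$|W|^2\le\exp\big(-d_1\epsilon s/\tau-d_2(1-s)\big)\le e^{-\epsilon T(1+3\epsilon)}.$$
On this circle we also have $|1-\zeta|\ge\epsilon/2$, and $|\zeta|^{-2k}\le e^{(\epsilon+\epsilon^2)T}$ for $k\le T$. Cauchy's estimate bounds the error by $(2/\epsilon)e^{-\epsilon^2T}$. ■

**Proof of Lemma 3:** Let $d=\lceil\theta'T\rceil$, $f_k=R(k)\sigma^k$ and $F(\zeta)=\sum_kf_k\zeta^k=N(\zeta)/(1-\sigma\zeta)^d$. For $|\zeta|>\sigma$, the function $F/b^d=N(\zeta)/(\zeta-\sigma)^d$ is a series in negative powers of $\zeta$. Its mean square on a circle of radius $\rho>1$ is therefore at most its mean square on the unit circle, where $|b|=1$.

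For $1<\rho<1/\sigma$, (11) shows that $|b(\zeta)|\le b(\rho)$ on $|\zeta|=\rho$. Parseval's identity gives
$$\rho^{2T}\sum_{k\ge T}f_k^2\le\sum_{k\ge0}f_k^2\rho^{2k}\le b(\rho)^{2d}\sum_{k\ge0}f_k^2.$$
Since $\theta'b'(1)<1$, we can fix $\rho$ with $b(\rho)^{\theta'}<\rho$. Then $\kappa=b(\rho)^{2d}\rho^{-2T}$ decays exponentially in $T$. For large $T$,
$$f_T^2\le\sum_{k\ge T}f_k^2\le\frac{\kappa}{1-\kappa}\sum_{k<T}f_k^2.\quad\blacksquare$$

**Proof of Lemma 4:** Write $\Lambda(g)=E[D(z)g(z)]$ with $z$ uniform. By rescaling, and decreasing $\eta$, we may assume that $|D|\le1$, $0\le G\le1$ and $\eta\le1$. Put $\epsilon=\eta/4$. Let $G(r,\mathbf a)=\operatorname{tr}(U(r)V(\mathbf a))$ with positive semidefinite matrices of order $m$, which are diagonal in case (i). We may assume $m\le n^T$, since otherwise the conclusion is immediate.

*Normalization.* Restrict to the range of $E_{\mathbf a}V$ and change basis so that $E_{\mathbf a}V$ is the identity $\mathbf I$. This does not increase $m$, and it keeps diagonal matrices diagonal. Now $\operatorname{tr}U(r)=E_{\mathbf a}G\le1$ and $E\operatorname{tr}V=m$.

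Replace $V(\mathbf a)$ by zero whenever its trace exceeds $m/\epsilon$. By Markov's inequality, this affects at most a fraction $\epsilon$ of the columns. Afterwards $E_{\mathbf a}V\preceq\mathbf I$ and $\|V(\mathbf a)\|\le m/\epsilon$. The matrix $F(r)=E_{\mathbf a}[D(z(r,\mathbf a))V(\mathbf a)]$ satisfies $\|F\|\le1$ and
$$E_r\operatorname{tr}(UF)\le-3\epsilon.\tag{12}$$

Let $L=\lceil C_1\ln n\rceil$, with $C_1$ large in terms of $T$ and $\epsilon$, and put
$$\kappa^2=(m/\epsilon)\,2^T(L/n)^d.$$
It suffices to bound $\kappa$ below by a positive constant independent of $n$. We use the following union bound. If a set contains at most $L$ pairs $(t,a)$ from each slot, then a uniform $\mathbf a$ meets it in $d$ or more slots with probability at most $2^T(L/n)^d$.

*Part (i).* Fix a diagonal position $i$. Call $(t,a)$ *heavy* if $\mu(t,a):=E_{\mathbf a}[V_{ii};a_t=a]>1/L$. Each slot has at most $L$ heavy pairs. Condition on the heavy entries of $r$.

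If $\mathbf a$ meets fewer than $d$ heavy pairs, the conditional mean of $D(z(r,\mathbf a))$ is nonnegative, by the hypothesis on $\Lambda$. The conditional mean of $F_{ii}$ is therefore at least $-\kappa^2$.

Changing any other entry $(t,a)$ changes $F_{ii}$ by at most $2\mu(t,a)$. The squares of these bounds sum to at most $4T/L$. McDiarmid's inequality [19] gives
$$P(F_{ii}<-\kappa^2-\epsilon)\le e^{-\epsilon^2L/(2T)}\le\epsilon/m,$$
where the last step uses the choice of $C_1$. Take a union bound over $i$, and use $\operatorname{tr}U\le1$ and $\|F\|\le1$. This gives $E\operatorname{tr}(UF)\ge-\kappa^2-2\epsilon$. By (12), $\kappa^2\ge\epsilon$.

*Part (ii).* Let $Z=\mathbf I-F\succeq0$ and $M_k=E\operatorname{tr}Z^k$. Every Fourier character of $r$ that occurs in $F$ involves at most one entry from each slot. Those that occur in $Z^L$ thus involve at most $L$ entries from each slot.

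Split $W=V(\mathbf a)^{1/2}Z(r)^L$ as $W_0+W_1$, where $W_1$ collects the characters that meet $\mathbf a$ in at least $d$ slots. In the Frobenius norm, Parseval's identity and the union bound give
$$E\|W_0\|_F^2\le E\|W\|_F^2\le M_{2L},\qquad E\|W_1\|_F^2\le\kappa^2M_{2L}.$$
Fix $\mathbf a$ and all entries of $r$ not used by $\mathbf a$. Each entry of $W_0$ is then a polynomial in $z$ of degree less than $d$. Hence $E[D\|W_0\|_F^2]\ge0$. By the Cauchy–Schwarz inequality,
$$M_{2L}-M_{2L+1}=E\operatorname{tr}(Z^LFZ^L)=E[D\|W\|_F^2]\ge-(2\kappa+\kappa^2)M_{2L}.$$
Thus $M_{2L+1}\le(1+\kappa)^2M_{2L}$. Jensen's inequality, applied to a uniformly chosen eigenvalue of $Z$, gives $(M_{2L}/m)^{1+1/(2L)}\le M_{2L+1}/m$. Together these yield
$$E\|Z\|^{2L}\le M_{2L}\le m(1+\kappa)^{4L}.$$
By the choice of $C_1$,
$$E\max(1,\|Z\|)\le(m+1)^{1/(2L)}(1+\kappa)^2\le(1+\epsilon)(1+\kappa)^2.$$
Since $U\succeq0$ and $\operatorname{tr}U\le1$, we have $\operatorname{tr}(UF)\ge1-\max(1,\|Z\|)$. Now (12) gives $(1+\epsilon)(1+\kappa)^2\ge1+3\epsilon$, which bounds $\kappa$ away from zero. ■

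**Proof of Lemma 5:** It suffices to take for $\phi$ the indicator that $i$ given coordinates equal $1$ and $i'$ others equal $0$, where $i+i'\le T-2k_0$. Then $\bar\phi(k)=\binom{T-i-i'}{k-i}/\binom Tk$. This vanishes for $k<i$. For $i<k\le k_0$,
$$\rho(k):=\frac{\bar\phi(k)}{\bar\phi(k-1)}=\frac{k}{k-i}\cdot\frac{T-k+1-i'}{T-k+1},\qquad T-k+1-i'\ge k_0.$$

Suppose first that $k_0-i\le4j^2$. For $i<k\le k_0$,
$$\rho(k)\ge\frac{k_0}{k_0-i}\cdot\frac{k_0}{T}\ge1.$$
So $\bar\phi$ is nondecreasing on $\{0,\dots,k_0\}$, and $\Lambda(\phi)\ge0$.

Now suppose that $k_0-i>4j^2$. For $k_0-j<k\le k_0$ we have $k-j-i\ge2j^2$. Therefore
$$\frac{\rho(k-j)}{\rho(k)}\le\Big(1+\frac{j}{k-j-i}\Big)\Big(1+\frac{j}{k_0}\Big)\le\Big(1+\frac1{2j}\Big)^2\le e^{1/j}.$$
Multiplying over these $j$ values of $k$ gives $\bar\phi(k_0-j)^2\le e\,\bar\phi(k_0)\bar\phi(k_0-2j)$. Hence
$$\bar\phi(k_0-j)\le2\sqrt{\bar\phi(k_0)\,\bar\phi(k_0-2j)}\le4\bar\phi(k_0)+\tfrac14\bar\phi(k_0-2j).\quad\blacksquare$$
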